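Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# An Asymptotically Tight Entropy Lower Bound for the Overfitting of Ordered Empirical Risk Minimization

Vorontsov [1] computed the probability of overfitting exactly when the choice of each algorithm is governed by one generating and one destroying set of objects. Later work added new model families and general upper bounds [2–4]. It is natural to ask whether some other family, with the same probabilities of choosing its algorithms, can overfit less than these exactly solvable ones. This paper gives an asymptotically negative answer for binary losses and for empirical risk minimization that breaks ties in a fixed order. For every finite family, the expected overfitting is at least $1-o(1)$ times the fraction of the entropy of the training set retained by the chosen algorithm. The term $o(1)$ tends to zero, uniformly over families, as the training and test sets grow. The bound is asymptotically attained by every family that has one pair of generating and destroying sets per algorithm, valid for all training lengths.

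We use the notation of [1]. Let $\mathbb X$ consist of $L$ objects, let $A$ be a finite set of algorithms, and let $I\colon A\times\mathbb X\to\{0,1\}$ indicate errors. Put
$$E_a=\{x: I(a,x)=1\},\qquad n(a,X)=|E_a\cap X|.$$
The training set $X$ is uniformly distributed over the $C_L^\ell$ subsets of size $\ell$, and the test set $\bar X=\mathbb X\setminus X$ has size $k=L-\ell$, where $\ell,k\ge1$. For a learning method $\mu$, write
$$\delta(a,X)=\frac{n(a,\bar X)}k-\frac{n(a,X)}\ell,\qquad \delta_\mu(X)=\delta(\mu(X),X),$$
$$Q_\varepsilon=\mathrm P[\delta_\mu(X)\ge\varepsilon],\qquad \bar\delta=\mathrm E\,\delta_\mu(X),\qquad P_a=\mathrm P[\mu(X)=a].$$
We also set
$$p=\frac\ell L,\quad q=\frac kL,\quad h=p\ln\frac1p+q\ln\frac1q,\quad N=\min\{\ell,k\},\quad M=\frac{\ell k}L .$$
Thus $N/2\le M\le N$ and $h\ge2pq$. Square brackets denote indicators. All constants in $O(\cdot)$ are absolute, and $c$ denotes positive absolute constants, not always the same.

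**Definition 1.** A method is *penalized* if
$$\mu(X)=\operatorname*{argmin}_{a\in A}\,\bigl(n(a,X)+c_a\bigr),$$
where no two of the real numbers $c_a$ differ by an integer. This formula defines $\mu$ on all subsets of $\mathbb X$. The method is *ordered* if, in addition, all $c_a\in[0,1)$.

Ordered methods are exactly the empirical risk minimizers with a fixed priority among tied algorithms. An example is the *pessimistic* method of [1, Theorem 3], which prefers a larger $n(a,\mathbb X)$ and then a smaller index.

**Definition 2.** The *entropy* of a method and its normalized versions are
$$H=\sum_aP_a\ln\frac1{P_a},\qquad \varkappa=\frac H{\ln C_L^\ell},\qquad \varkappa_a=\frac{\ln(1/P_a)}{Lh}\quad(P_a>0).$$

Both $\varkappa$ and $\varkappa_a$ lie in $[0,1]$. The two denominators are close by the standard estimate [5]
$$(8M)^{-1/2}\le C_L^\ell\,e^{-Lh}\le1. \tag{1}$$

**Information bounds.** Small information is known to imply small overfitting [6, 7]. The converse results closest to ours concern special situations. For methods with no training errors, the risk vanishes if and only if the information carried by the losses is sublinear [8]. In the realizable case, the same information for a majority vote is bounded through the risk of its base learner [9]. For the Gibbs rule, overfitting equals a symmetrized information divided by the inverse temperature [10], and the resulting lower bound in terms of mutual information degenerates at zero temperature. The bounds below allow arbitrary noise, cover exact minimization, and have the asymptotically optimal constant.

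**Isoperimetric bounds.** Let $X'$ be obtained from $X$ by exchanging a random training object with a random test object. The entropy inequality of Bristiel and Caputo [11, Theorem 1.12] gives $\varkappa\le\mathrm P[\mu(X)\ne\mu(X')]$. Together with inequality (4) below, this yields $\bar\delta\ge\varkappa/2$. Neither of these two inequalities admits a better constant. The main work of this paper is to show that the factor $1/2$ can nevertheless be removed.

**Theorem 1.** *For every finite $A$ and every penalized method, $\bar\delta\ge\varkappa/2$. Moreover, for $N\ge2$,*
$$\bar\delta\ \ge\ \bigl(1-O((\ln N)^{-1/3})\bigr)\,\frac{H}{\ln C_L^\ell}.$$

There is no additive error and no restriction on $|A|$, $\ell/k$, or $H$. If the penalties are random and independent of $X$, conditioning on them gives the same bound with $H$ replaced by the mutual information between $X$ and $\mu(X)$. This covers uniformly random tie-breaking and, by means of Gumbel penalties, the Gibbs rule at any temperature.

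The next theorem bounds the probability of overfitting in terms of the numbers $P_a$ alone.

**Theorem 2.** *For every penalized method and every $t>0$,*
$$\mathrm P[\delta_\mu(X)\le\varkappa_{\mu(X)}-t]\le(8M)^{1/4}e^{-Mt^2/4}.$$
*Consequently,*
$$Q_\varepsilon\ge\sum_aP_a[\varkappa_a\ge\varepsilon+t]-(8M)^{1/4}e^{-Mt^2/4}.$$

In particular, some $e^{(\varepsilon+t)Lh}$ or fewer algorithms have total probability at least $1-Q_\varepsilon-(8M)^{1/4}e^{-Mt^2/4}$. The concentration of the choice on few algorithms, which [1] associates with splitting, is therefore necessary for small overfitting.

We now turn to the families that attain these bounds.

**Condition 1.** *For each algorithm $a$ in the range of $\mu$, there are sets $X_a,X'_a\subseteq\mathbb X$ such that, for all $X\subseteq\mathbb X$,*
$$\mu(X)=a\iff X_a\subseteq X\ \text{ and }\ X'_a\subseteq\bar X .$$

This is Conjecture 1 of [1], required with the same sets for all training lengths. It holds for the pessimistic method on the monotone chain and on the unit neighborhood of [1]. In the first case the choice is determined by the first training object in a fixed list, and in the second by the first test object.

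**Theorem 3.** *Let an ordered method satisfy Condition 1. Then, for $N$ larger than an absolute constant,*
$$\bar\delta\le\bigl(1+O((N^{-1}\ln N)^{1/4})\bigr)\varkappa .$$
*For all $\ell,k$ and $t>0$,*
$$Q_\varepsilon\le\sum_aP_a[\varkappa_a>\varepsilon-t]+3\sqrt{8M}\,e^{-Mt^2/72}.$$

If the training length is binomial, the extremal property becomes exact and characterizes Condition 1.

**Theorem 4.** *Let each object enter $X$ independently with probability $p\in(0,1)$, and let $q=1-p$. Define $H$ and $\bar\delta$ for this distribution, with the denominators $\ell,k$ in $\delta$ replaced by $pL,qL$. Then every penalized method satisfies $\bar\delta\ge H/(Lh)$, with equality if and only if Condition 1 holds.*

For a fixed training length, four special cases show how far Theorem 1 itself can be improved.

**Theorem 5.** *In (i)–(iii), the method is pessimistic.*

*(i) For $\ell=1$ and any $k$, there is a monotone chain with $\varkappa=1$ and $\bar\delta=1/2$.*

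*(ii) For any $\ell,k$ and $1\le D\le L$, there is a family with $\bar\delta=D/L\le\varkappa$.*

*(iii) For $\ell=k$, there is a family with $0<\bar\delta\le(1-cN^{-1/2})\varkappa$.*

*(iv) For $k=\ell+1$, there is an empirical risk minimizer, with ties broken depending on $X$, for which $0<\bar\delta\le2\varkappa/\ln L$.*

Thus both constants, $1/2$ and $1$, are optimal, a correction term is unavoidable, and the assumption on ties cannot be dropped. The exact order of the correction is not determined here. For $\ell=k$, it lies between $N^{-1/2}$ and $(\ln N)^{-1/3}$.

The rest of the paper contains the proofs. We start with three properties of penalized methods.

**Monotonicity.** The set $U_a=\{X\subseteq\mathbb X:\mu(X)=a\}$ is preserved by adding objects outside $E_a$ and by removing objects of $E_a$.

**Duality.** Replace $X$ by $\bar X$, $I$ by $1-I$, and $c_a$ by $c_a+n(a,\mathbb X)$. This interchanges $\ell$ and $k$ and preserves the chosen algorithm and its overfitting.

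**Exchange.** If $a=\mu(X)\ne b=\mu(X')$, then adding the two strict optimality inequalities gives, by integrality,
$$n(a,X')-n(a,X)+n(b,X)-n(b,X')\ge1. \tag{2}$$

In what follows, $x\in X$ and $y\in\bar X$ are uniform, $X'=X-x+y$, $a=\mu(X)$, and $b=\mu(X')$. The triples $(X,x,y)$ and $(X',y,x)$ have the same distribution. As in stability arguments [12], any functions $w_X\colon\mathbb X\to\mathbb R$ therefore satisfy
$$\langle w\rangle:=\mathrm E\bigl(w_X(x)-w_X(y)\bigr)=\tfrac12\mathrm E\,\beta(w), \tag{3}$$
where
$$\beta(w)=w_X(x)-w_X(y)+w_{X'}(y)-w_{X'}(x).$$
Let $J_X=1-I(\mu(X),\cdot)$ and $\beta_0=\beta(J)$. Then $\langle J\rangle=\bar\delta$, and (2) gives
$$\beta_0\ge[a\ne b],\qquad \mathrm P[a\ne b]\le\mathrm E\beta_0=2\bar\delta. \tag{4}$$

For $Y\subseteq\mathbb X$, put $e(Y)=|X\cap Y|-p|Y|$. Then
$$\mathrm P[x\in Y\mid X]-\mathrm P[y\in Y\mid X]=e(Y)/M,\qquad \delta(a,X)=e(\mathbb X\setminus E_a)/M .$$

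In Lemmas 1 and 2, $N$ is larger than an absolute constant and each algorithm $a$ is assigned a set $G_a\subseteq\mathbb X$. The lemmas compare how well $G_a$ and $\mathbb X\setminus E_a$ separate $X$ from $\bar X$. The reference algorithm $a_0$ in Lemma 1 is needed to handle extremely small values of $\bar\delta$.

**Lemma 1.** *Fix $a_0\in A$. Let $\Omega$ be the event $\mu(X)\ne a_0$, and let $W(X)=-\delta(a_0,X)$. For all $X\in\Omega$ outside a set of probability $O(e^{-c\sqrt N})\,\mathrm P(\Omega)$,*
$$e(G_a)/M\le\delta(a,X)+W(X)_++8N^{-1/4}.$$

**Proof.** Put $d=N^{3/4}$, $e_0=e(E_{a_0})=MW$, $S_a=E_a\cap G_a$, and $F_a=\mathbb X\setminus(E_a\cup G_a)$. Since
$$e(G_a)=M\delta(a,X)+e(S_a)-e(F_a),$$
it suffices to prove that $e(S_a)-e(F_a)\le(e_0)_++4d$. This follows from the inequalities
$$e_0>-d,\qquad \min\{e(S_a),-e(F_a)\}\le d, \tag{5}$$
$$\max\{e(S_a),-e(F_a)\}\le|e_0|+2d, \tag{6}$$
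which we establish outside a set of the stated probability.

Let $S,F$ be disjoint sets with nonempty union, and let an event $U$ be preserved by exchanging $x\in S$ for $y\in F$. Fix $X\setminus(S\cup F)$ and arrange the training sets in layers according to $|X\cap F|$. The exchanges form a biregular graph between consecutive layers, so the density of $U$ in a layer is nondecreasing. Hence $U$ is negatively correlated with the lower tail of $|X\cap F|$.

By Hoeffding's inequality [13], the intersection of a fixed set with a uniform $\ell'$-subset of $\ell'+k'$ objects deviates from its mean size by $d$ or more in a given direction with probability at most $\exp(-2d^2/\min\{\ell',k'\})$. Therefore
$$\mathrm P\Bigl[U,\ e(F)\le\frac{|F|}{|S\cup F|}\,e(S\cup F)-d\Bigr]\le e^{-2d^2/N}\,\mathrm P(U).$$
Taking $U=\Omega$, $F=E_{a_0}$, and $S=\mathbb X\setminus E_{a_0}$ gives the first inequality in (5). For the second, take $U=U_a$, $S=S_a$, $F=F_a$ and sum over $a\ne a_0$. Outside the excluded set, $-e(F_a)\le d$ if $e(S_a\cup F_a)\ge0$, and $e(S_a)\le d$ otherwise.

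To prove (6), let $Y$ be $E_{a_0}$ or its complement, omitting an empty block. Condition on $X\setminus Y$. This fixes $\ell'=|X\cap Y|$, $k'=|Y|-\ell'$, and $n(a_0,X)$. Put $i=|X\cap F_a\cap Y|$ and $i'=|\bar X\cap F_a\cap Y|$. Call $X\in\Omega$ *deficient* if
$$i\le\ell'|F_a\cap Y|/|Y|-d .$$

Add $j=\lfloor d/2\rfloor$ objects of $F_a\cap Y$ to a deficient $X$ in all $C_{i'}^j$ ways. Each resulting set $Z$ has $\mu(Z)=a$ by monotonicity. Thus $Z$ determines $a,i,i'$ and arises from at most $C_{i+j}^j$ sets $X$. Moreover,
$$\frac{C_{i'}^j}{C_{i+j}^j}\ge\Bigl(\frac{i'-j}{i+j}\Bigr)^j\ge\Bigl(\frac{k'+d/2}{\ell'-d/2}\Bigr)^j,\qquad \frac{C_{|Y|}^{\ell'+j}}{C_{|Y|}^{\ell'}}\le\Bigl(\frac{k'}{\ell'}\Bigr)^j .$$
Since $\min\{\ell',k'\}\le N$, the density of the sets $Z\cap Y$ among the $(\ell'+j)$-subsets of $Y$ is at least $(1+d/(2N))^j\ge e^{c\sqrt N}$ times the conditional probability of deficiency.

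Now delete any $j$ objects of $Y$ from such a $Z$. The resulting set $X''$ has $n(a,X'')\le n(a,X)$ and $n(a_0,X'')=n(a_0,X)$, so $X''\in\Omega$. Random deletion from a uniform subset gives a uniform subset. Hence the density of the sets $Z\cap Y$ is at most the conditional probability of $\Omega$, and deficient sets have probability at most $e^{-c\sqrt N}\mathrm P(\Omega)$.

If $X$ is deficient for neither block, then
$$e(F_a\cap Y)>\frac{|F_a\cap Y|}{|Y|}\,e(Y)-d$$
for both. The two values of $e(Y)$ are $\pm e_0$, so $-e(F_a)\le|e_0|+2d$. The dual argument gives the same bound for $e(S_a)$. ∎

**Lemma 2.** *If $1\le K\le\ln N$ and $\mathrm P[x\in G_a]+\mathrm P[y\in G_a]\le K\bar\delta$, then*
$$\mathrm P[x\in G_a]-\mathrm P[y\in G_a]\le\bigl(1+O(\sqrt{K/\ln N})\bigr)\bar\delta .$$

**Proof.** *Step 1: the reference algorithm.* If $\bar\delta\ge N^{-3}$, adjoin an error-free algorithm $a_0$ with a penalty so large that it is never chosen. Then $W=0$.

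Otherwise, let $a_0$ be the most probable algorithm. Join two independent training sets by a uniformly random shortest path of exchanges. The path has at most $N$ steps. Given its length, each step is a uniform exchange by symmetry. Hence (4) gives
$$\mathrm P(\Omega)\le1-\sum_aP_a^2\le2N\bar\delta .$$
In both cases $\mathrm P(\Omega)\le N^3\bar\delta$.

Put $\omega=N^{-1/4}$. We claim that
$$\mathrm E\,(W-\omega)_+1_\Omega=O(\bar\delta). \tag{7}$$
Only the second case needs proof. We have $|W|\le1$, and an exchange changes $W$ by at most $1/M$. Applying (3) to $w_X=W1_\Omega I(a_0,\cdot)$ gives
$$\mathrm E\,W^21_\Omega\le\tfrac12\bigl(\mathrm P[a\ne b]+\mathrm P(\Omega)/M\bigr)\le3\bar\delta .$$
Let $\psi$ equal $0$ below $\omega/2$, equal $1$ above $\omega$, and be linear in between. Applying (3) to $w_X=\psi(W)1_\Omega I(a_0,\cdot)$ gives
$$\mathrm E\,W\psi(W)1_\Omega\le\bar\delta+\frac2{\omega M}\mathrm P[\Omega,\,W>\omega/2]\le\bar\delta+\frac{24\bar\delta}{\omega^3M}.$$
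This proves (7).

*Step 2: light and heavy sets.* Define
$$s(X)=\frac{|G_a\cap X|}\ell+\frac{|G_a\cap\bar X|}k+(W-\omega)_+1_\Omega .$$
Then $\mathrm Es=O(K\bar\delta)$, and $|s(X)-s(X')|\le4/N$ whenever $a=b$. There is a number $\sigma\in[N^{-1/4},N^{-1/8}]$ such that
$$\sigma\,\mathrm P[s>\sigma]+\mathrm P[\sigma<s\le\sigma+4/N]=O(K\bar\delta/\ln N). \tag{8}$$
Indeed, the interval has measure $\frac18\ln N$ with respect to $d\sigma/\sigma$, while the integral of the left-hand side is at most $(1+4/(N\omega^2))\mathrm Es$. Call $X$ *light* if $s(X)\le\sigma$ and *heavy* otherwise.

Heavy sets outside $\Omega$ have probability $O(K\bar\delta/\sqrt N)$. They occur only in the second case of Step 1, where $P_{a_0}\ge1/2$. Outside $\Omega$ we have $s\ge\theta:=|G_{a_0}|/L$, so $\theta=O(K\bar\delta)$ and, in particular, $\theta\le1/N$. Each of $|G_{a_0}\cap X|/\ell$ and $|G_{a_0}\cap\bar X|/k$ has second moment at most $\theta^2+\theta/N$. Markov's inequality bounds the probability in question by $O(\theta/(N\sigma^2))$, as required.

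*Step 3: comparison with $J$.* Let $\varphi(X)$ equal $0$ for $W\le3\sigma$, equal $1$ for $W\ge4\sigma$, and be linear in $W$ in between. Put
$$w_X=\begin{cases}1_{G_a},&X\text{ light},\\ J_X+\varphi(X)I(a_0,\cdot),&X\text{ heavy}.\end{cases}$$
For heavy $X$, the conditional mean of $w_X(x)-w_X(y)$ is
$$\delta(a,X)+\varphi W\ge\delta(a,X)+W_+-4\sigma .$$
The set excluded in Lemma 1 has probability $O(N^3e^{-c\sqrt N}\bar\delta)$. Therefore Lemma 1 and Step 2 give
$$\mathrm P[x\in G_a]-\mathrm P[y\in G_a]\le\langle w\rangle+O(K\bar\delta/\ln N). \tag{9}$$

We compare $\beta(w)$ with $\beta_0$. Up to interchanging $X$ and $X'$, there are four cases.

(a) Both sets are heavy. Then $\beta(w)\le\beta_0+1/(\sigma M)\le\beta_0+\sigma$.

(b) Both are light. If $a=b$, then $\beta(w)=\beta_0=0$. Otherwise, (4) gives $\beta(w)\le\beta_0+[x\in G_a,\ y\in G_b]$.

(c) $X$ is light, $X'$ is heavy, and $a=b$. Then $\beta(w)\le3$ and $\sigma<s(X')\le\sigma+4/N$.

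(d) $X$ is light, $X'$ is heavy, and $a\ne b$. Then
$$\beta(w)\le[x\in G_a]+\Bigl\{I(b,x)-I(b,y)+\varphi(X')\bigl(I(a_0,y)-I(a_0,x)\bigr)\Bigr\}.$$
The expression in braces is at most $\beta_0$. Indeed, if $a\ne a_0$, then $W(X')\le\sigma+\omega+1/M\le3\sigma$, so $\varphi(X')=0$ and the expression is at most $1\le\beta_0$. If $a=a_0$, it is a convex combination of $I(b,x)-I(b,y)$ and $\beta_0$.

By (3), (4), and (8),
$$\langle w\rangle\le\bar\delta+T_1+T_2+O(K\bar\delta/\ln N), \tag{10}$$
where
$$T_1=\mathrm P[X,X'\text{ light},\ a\ne b,\ x\in G_a,\ y\in G_b],$$
$$T_2=\mathrm P[X\text{ heavy},\ X'\text{ light},\ a\ne b,\ y\in G_b].$$

*Step 4: triangles and squares of exchanges.* Let $z$ be uniform in $X-x$. By (4),
$$\mathrm P[X\text{ light},\ z\in G_a,\ a\ne b]\le\frac{\sigma\ell}{\ell-1}\,2\bar\delta\le4\sigma\bar\delta. \tag{11}$$
If $a\ne b$, the algorithm chosen on $X-z+y=X'-z+x$ differs from $a$ or from $b$. Both $(X,z,y,x)$ and $(X',z,x,y)$ are distributed as $(X,x,y,z)$. Thus (11) gives $T_1\le8\sigma\bar\delta$.

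Call an exchange *marked* if $X'$ is light, $a\ne b$, and $y\in G_b$. Let $\rho(X)$ be the conditional probability of this event, so $\mathrm E\rho\le2\bar\delta$. Given $X$, take two independent exchanges $(x_i,y_i)$, $i=1,2$, leading to sets $X_i$ and algorithms $b_i$. Both are marked with probability $\mathrm E\rho^2$. We split this event into three parts.

The part where $x_1=x_2$ or $y_1=y_2$ has probability at most $(2/N)\mathrm E\rho$.

If the four objects are distinct and $b_1=b_2$, then $y_2\in G_{b_1}\setminus X_1$. This set has at most $\sigma k$ elements, so the second part has probability at most $\sigma\mathrm E\rho$.

In the remaining part, the algorithm chosen on $X_1-x_2+y_2=X_2-x_1+y_1$ differs from $b_1$ or from $b_2$. Given that the four objects are distinct, both $(X_1,x_2,y_2,y_1)$ and $(X_2,x_1,y_1,y_2)$ are distributed as $(X,x,y,z)$. By (11), this part has probability at most $8\sigma\bar\delta$.

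Hence $\mathrm E\rho^2=O(\sigma\bar\delta)$. The Cauchy–Schwarz inequality and (8) give
$$T_2\le\sqrt{\mathrm E\rho^2\cdot\mathrm P[s>\sigma]}=O\bigl(\bar\delta\sqrt{K/\ln N}\bigr).$$
Substitution into (9) and (10) completes the proof. ∎

**Proof of Theorem 1.** Let $\mathcal I$ be the mutual information between $\mu(X)$ and $[z\in X]$, averaged over $z\in\mathbb X$. We first show that
$$\mathcal I\le\Gamma(N)\,h\,\bar\delta,\qquad \Gamma(N)=\min\{2,\ 1+c(\ln N)^{-1/3}\},\quad\Gamma(1)=2. \tag{12}$$

Let $z$ be uniform in $\mathbb X$ and independent of $X$, and put
$$u=u_a(z)=\frac{\mathrm P[z\in X\mid\mu(X)=a]-p}{pq},$$
where the conditional probability is computed for fixed $z$. For any sets $G_a$,
$$\mathrm P[x\in G_a]=\mathrm E(1+qu)[z\in G_a],\qquad \mathrm P[y\in G_a]=\mathrm E(1-pu)[z\in G_a]. \tag{13}$$
We have $\mathrm Eu=0$. Taking $G_a=\{u_a>0\}$ and using (3) and (4), we obtain
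$$\mathrm Eu_-=\mathrm Eu_+\le\mathrm P[a\ne b]\le2\bar\delta .$$

Now $\mathcal I=\mathrm Ef(u)$, where $f(u)$ is the Kullback–Leibler divergence of the Bernoulli law with parameter $p+pqu$ from that with parameter $p$. Convexity and the $\chi^2$ bound give
$$f(u)\le u_+\,p\ln\frac1p+u_-\,q\ln\frac1q,\qquad f(u)\le pq\,u^2. \tag{14}$$
The first inequality yields $\mathcal I\le2h\bar\delta$.

For large $N$, let $\eta=(\ln N)^{-1/3}$ and $G_a=\{u_a>\eta\}$. By (13),
$$\mathrm P[x\in G_a]+\mathrm P[y\in G_a]\le(2/\eta+1)\mathrm Eu_+\le6\bar\delta/\eta .$$
Lemma 2 with $K=6/\eta$ gives $\mathrm E\,u[u>\eta]\le(1+O(\eta))\bar\delta$. By duality, the same bound holds for $\mathrm E\,|u|[u<-\eta]$. The second inequality in (14) shows that the values $|u|\le\eta$ contribute at most $4pq\eta\bar\delta\le2h\eta\bar\delta$ to $\mathcal I$. This proves (12).

Let $\Lambda(\ell,k)$ be the least constant such that $H\le\Lambda(\ell,k)\bar\delta$ for all penalized methods, and let $\Lambda(0,k)=\Lambda(\ell,0)=0$. Conditioning on $z\in X$ gives a penalized method on $\mathbb X-z$ with lengths $(\ell-1,k)$ and penalties $c_a+I(a,z)$. For $\ell=1$, its entropy is zero. For $\ell\ge2$, its expected overfitting is $\frac12\mathrm E(\beta_0\mid z\in X-x)$, and the average of this quantity over $z$ is $\bar\delta$. Conditioning on $z\notin X$ is analogous. The chain rule for entropy and (12) give
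$$\Lambda(\ell,k)\le\Gamma(N)h+p\Lambda(\ell-1,k)+q\Lambda(\ell,k-1).$$
On the other hand,
$$\ln C_L^\ell=h+p\ln C_{L-1}^{\ell-1}+q\ln C_{L-1}^\ell .$$
By induction, $\Lambda(\ell,k)\le2\ln C_L^\ell$, which is the first assertion.

For the second, iterate the recursion until the smaller length reaches $r=\lceil\sqrt N\rceil$, and apply the first assertion there. This gives
$$\Lambda(\ell,k)\le\Gamma(r)\ln C_L^\ell+2\ln C_L^r .$$
Since $L\ge2N$,
$$\frac{\ln C_L^r}{\ln C_L^\ell}\le\frac{r\ln(eL/r)}{N\ln(L/N)}=O(N^{-1/2}\ln N),$$
and the theorem follows. ∎

In the next two proofs, $B_a$ is the probability of $U_a$ when objects enter $X$ independently with probability $p$. Thus $\sum_aB_a=1$.

**Proof of Theorem 2.** We may assume that $t\le2$. Put $\lambda=Mt/(Lh)\le1$ and fix $a$ with $P_a>0$. Let $\nu_\lambda$ be the product measure under which each object outside $E_a$ enters $X$ with probability $p^{1+\lambda}$, and each object of $E_a$ enters $\bar X$ with probability $q^{1+\lambda}$. The event $U_a$ is increasing in these choices, so
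$$\nu_\lambda(U_a)\le B_a^{1+\lambda}. \tag{15}$$
This is a classical inequality of reliability theory (see [14, Chapter 2]). It follows by induction on the number of objects from
$$\pi^{1+\lambda}\alpha^{1+\lambda}+(1-\pi^{1+\lambda})\beta^{1+\lambda}\le\bigl(\pi\alpha+(1-\pi)\beta\bigr)^{1+\lambda},$$
where $\alpha\ge\beta\ge0$ and $0\le\pi\le1$. The two sides agree at $\alpha=\beta$, and the right-hand side has the larger derivative in $\alpha$.

Let $|X|=\ell$, $i=n(a,X)$, and $j=k-n(a,\bar X)$, so that $\delta(a,X)=1-i/\ell-j/k$. Then
$$\ln\frac{\nu_\lambda(X)}{\nu_0(X)}=\lambda(\ell-i)\ln p+\lambda(k-j)\ln q+i\ln\frac{1-q^{1+\lambda}}p+j\ln\frac{1-p^{1+\lambda}}q .$$
Taylor's formula gives
$$\ln\frac{1-p^{1+\lambda}}q\ge\frac{\lambda p\ln(1/p)}q-\frac{\lambda^2p\ln^2p}{2q^2},$$
and the same holds with $p$ and $q$ interchanged. Using $i\le\ell$ and $j\le k$ in the quadratic terms, we obtain
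$$\ln\frac{\nu_\lambda(X)}{\nu_0(X)}\ge-\lambda Lh\,\delta(a,X)-\frac{(\lambda Lh)^2}{2M}.$$
If $\delta(a,X)\le\varkappa_a-t$, the likelihood ratio is therefore at least $P_a^\lambda e^{Mt^2/2}$.

Let $R_a=\mathrm P[\mu(X)=a,\ \delta(a,X)\le\varkappa_a-t]$. By (1) and (15),
$$R_a^{1+\lambda}\le R_aP_a^\lambda\le\sqrt{8M}\,e^{-Mt^2/2}B_a^{1+\lambda}.$$
Thus $\sum_aR_a\le(\sqrt{8M}\,e^{-Mt^2/2})^{1/(1+\lambda)}$. If the base is less than $1$, the exponent can be replaced by $1/2$. Otherwise the assertion is trivial. ∎

**Proof of Theorem 3.** For $a=\mu(X)$, put $g=|X_a|$, $g'=|X'_a|$, $\gamma=g/\ell$, and $\gamma'=g'/k$. Then $B_a=p^gq^{g'}$.

By (1), $\ln(P_a/B_a)\le\frac12\ln(8M)$. Also $P_a\le p^g(k/(L-g))^{g'}$, so $\ln(P_a/B_a)\le gg'/k$. Interchanging the roles of the two sets gives the bound $gg'/\ell$. Hence
$$\ln(P_a/B_a)\le\min\{\tfrac12\ln(8M),\ N\gamma\gamma'\}. \tag{16}$$

For $|\lambda|\le1/2$, define $B'_a$ like $B_a$, with $p,q$ replaced by $p(1-\lambda q)$ and $q(1+\lambda p)$. Then $\sum_aB'_a=1$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,
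$$\ln(B'_a/B_a)\ge\lambda M(\gamma'-\gamma)-\lambda^2M(\gamma+\gamma'). \tag{17}$$

Let $\eta=(N^{-1}\ln N)^{1/4}$. The geometric mean of the two bounds in (16) is $O(\eta^2)M(\gamma+\gamma')$. By Gibbs' inequality, $\mathrm E\ln(B'_a/B_a)\le\mathrm E\ln(P_a/B_a)$. Taking $\lambda=\eta$ in (17), we conclude that $\mathrm E\gamma\ge(1-O(\eta))\mathrm E\gamma'$. Since
$$\ln\frac1{B_a}=\gamma\ell\ln\frac1p+\gamma'k\ln\frac1q\ge M(\gamma+\gamma'),$$
it follows that
$$H\ge(1-O(\eta^2))\,\mathrm E\ln\frac1{B_a}\ge(1-O(\eta))\,Lh\,\mathrm E\gamma'. \tag{18}$$

Let $a^+=\mu(X+y)$. Given $X+y$, the object $y$ is uniform in this set, so $\mathrm EI(a^+,y)=\mathrm En(a^+,X)/\ell$. For an ordered method, $n(a^+,X)\le n(a,X+y)\le n(a,X)+1$. Therefore
$$\bar\delta=\mathrm E\bigl(I(a,y)-I(a^+,y)\bigr)+\frac{\mathrm E\bigl(n(a^+,X)-n(a,X)\bigr)}\ell\le\Bigl(1+\frac1\ell\Bigr)\mathrm P[a^+\ne a].$$
Under Condition 1, $\mathrm P[a^+\ne a]=\mathrm E\gamma'$. Together with (1) and (18), this proves the first assertion.

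For the second, put $\tau=t/3$. We may assume that $\ln(8M)/(4M)\le\tau\le1$, since otherwise the assertion is trivial. By (16), $\mathrm E(B'_a/B_a)\le\sqrt{8M}$. Markov's inequality and (17) with $\lambda=\pm\tau/4$ give
$$\mathrm P[|\gamma-\gamma'|\ge\tau]\le2\sqrt{8M}\,e^{-M\tau^2/8}.$$

Given $\mu(X)=a$, the objects outside $X_a\cup X'_a$ are split uniformly, as in [1, Theorem 1]. Let $\theta$ be the error frequency of $a$ on these objects, taken to be zero if there are none. The conditional mean of $\delta(a,X)$ is at most
$$\gamma'(1-\theta)+\gamma\theta\le\max\{\gamma,\gamma'\}.$$
By Hoeffding's inequality, this mean is exceeded by $\tau$ or more with conditional probability at most $e^{-M\tau^2}$. Finally, (16) and $Lh\ge2M$ give $\varkappa_a\ge\min\{\gamma,\gamma'\}-\tau$. Hence
$$\mathrm P[\delta_\mu(X)\ge\varkappa_{\mu(X)}+t]\le3\sqrt{8M}\,e^{-Mt^2/72},$$
which implies the assertion. ∎

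**Proof of Theorem 4.** Let $\xi_z=[z\in X]$ and $\pi_z=\mathrm P[\mu(X\setminus\{z\})\ne\mu(X\cup\{z\})]$. When these two algorithms differ, (2) shows that the first errs on $z$ and the second does not. Hence $L\bar\delta=\sum_z\pi_z$.

The entropy step is the one used for stable compression schemes in [8]. Write $\mathsf H$ for Shannon entropy and $\xi_{-z}$ for the indicators other than $\xi_z$. By the chain rule,
$$Lh-H=\mathsf H(\xi\mid\mu)\ge\sum_z\mathsf H(\xi_z\mid\mu,\xi_{-z})=h\sum_z(1-\pi_z).$$
This is the required inequality.

If equality holds, start the chain rule at any given $z$ to obtain $\mathsf H(\xi_z\mid\mu)=\mathsf H(\xi_z\mid\mu,\xi_{-z})$. Thus the indicators are independent given $\mu(X)=a$. The support $U_a$ of their conditional law is then a subcube, which is Condition 1. Conversely, conditioning on a subcube preserves independence and gives equality. ∎

**Proof of Theorem 5.** (i) Number the objects $x_1,\dots,x_L$, and take the error sets $\{x_1,\dots,x_j\}$ for $0\le j<L$. On $X=\{x_{j+1}\}$, the method chooses the set of size $j$, and its overfitting is $j/(L-1)$. Thus $H=\ln L$ and $\bar\delta=1/2$.

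(ii) Fix a set $Y$ of size $D$ and take all its subsets as error sets. The method chooses $Y\setminus X$, so $\bar\delta=D/L$. By submodularity of entropy and symmetry, the entropy of $Y\setminus X$ is concave in $D$. It equals $0$ for $D=0$ and $\ln C_L^\ell$ for $D=L$. Hence $\varkappa\ge D/L$.

(iii) Start from the family in (ii) with $D=\ell$, and put $j=|Y\setminus X|$. For each training set $X$ with $j>\ell/2$, include the error set $\bar X$. It is chosen on this $X$ and on no other training set, so
$$\delta_\mu(X)=1=\ln(1/P_{\mu(X)})/\ln C_L^\ell .$$
For the remaining $X$, we have $\delta_\mu(X)=j/\ell$ and $P_{\mu(X)}=C_\ell^j/C_L^\ell\le(C_L^\ell)^{-1/2}$. Therefore
$$\varkappa-\bar\delta\ge\mathrm E\,(1/2-j/\ell)_+\ge c\,\ell^{-1/2}.$$
The last inequality follows from the central limit theorem for the hypergeometric distribution and the positivity of the expectation for every $\ell$. It remains to use $\varkappa\le1$.

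(iv) Take the $L$ algorithms that each err on a single object. Since $\ell$ and $L=2\ell+1$ are coprime, cyclic shifts act freely on the training sets. Choose a test object for one training set in each orbit, and extend the choice by shifts. Let $\mu(X)$ be the algorithm that errs on the chosen object. It makes no training errors and is uniformly distributed over $A$. Thus $H=\ln L$ and $\bar\delta=1/k$, while $\ln C_L^\ell\le2k$. ∎
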